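\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
\textbf{Admissible Sequences for Homogeneous Gaussian Polynomials with Independent Coefficients, Uniformly in Degree and Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Covering numbers determine the expected supremum of a stationary Gaussian process, but not that of a general one. This work shows that they do so for every homogeneous polynomial with independent centered Gaussian coefficients of arbitrary variances on the complex unit sphere. The expected supremum is comparable to Dudley's integral over the phases of the coordinates plus Sudakov's bound over their moduli, with constants that depend on neither the degree nor the dimension. On the real sphere, the same holds after adding an explicit gradient term. Both statements extend to power series with a Gaussian weight, and the proof constructs admissible sequences that are optimal up to a universal factor. The estimate fails for nonhomogeneous polynomials on the sphere. For these, and for power series on any Reinhardt set in \(\CC^d,\) chaining over sets of monomials determines the expected supremum up to a factor of order \(\sqrt{d}.\)
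\end{abstract}

\section{Introduction}

Let \(A\) be a subset of a real or complex \(\ell_2\) space, \(g\) a sequence of independent real standard normal variables, and\footnote{Expected suprema over infinite sets are understood as suprema over finite subsets. The symbols \(O(\cdot)\) and \(\Theta(\cdot)\) hide universal constants only.}
\[W(A)=\E[\sup_{x \in A}|\langle g,x\rangle|], \hspace{0.6cm} \langle g,x\rangle=\sum_{\alpha}g_\alpha x_\alpha, \hspace{0.6cm} \rad(A)=\sup_{x\in A}\|x\|.\]
A sequence \((\mathcal{A}_h)_{h\geq 0}\) of subsets of \(A\) is admissible if \(|\mathcal{A}_0|=1\) and \(|\mathcal{A}_h|\leq l_h:=2^{2^h}.\) Talagrand's majorizing measure theorem~\cite{talagrand} says that
\begin{equation}\label{mm}
W(A)=\Theta(\rad(A)+\gamma_2(A)), \hspace{0.6cm} \gamma_2(A)=\inf_{(\mathcal{A}_h)}\sup_{x\in A}\sum_{h\geq 0}2^{h/2}\dist(x,\mathcal{A}_h).
\end{equation}
Good admissible sequences are hard to find. Two older estimates need only \(N(A,\epsilon),\) the least number of closed balls of radius \(\epsilon\) covering \(A.\) Put
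\[S(A)=\max\Big(\rad(A),\ \sup_{\epsilon>0}\epsilon\sqrt{\log N(A,\epsilon)}\Big), \hspace{0.6cm} D(A)=\rad(A)+\int_0^\infty\sqrt{\log N(A,\epsilon)}\,d\epsilon.\]
The inequalities of Sudakov and Dudley are \(S(A)=O(W(A))\) and \(W(A)=O(D(A)),\) and neither can be reversed in general. Fernique's theorem~\cite{fernique,talagrand} gives the classical exception:
\begin{equation}\label{fern}
W(A)=\Theta(D(A)) \hspace{0.5cm} \text{if \(A\) is an orbit of a compact abelian group of unitary maps.}
\end{equation}
This is the basis of the theory of random Fourier series of Marcus and Pisier~\cite{mp}.

Symmetric Gaussian matrices \(Z=(b_{ij}g_{ij})\) with an arbitrary variance pattern lie outside the scope of (\ref{fern}). Lata{\l}a, van Handel and Youssef~\cite{lvhy} proved by the trace method that
\begin{equation}\label{lvhy}
\E[\|Z\|]=\Theta(\E[\max_i\|Ze_i\|]),
\end{equation}
and Lata{\l}a and Strzelecka~\cite{ls} found a proof without spectral tools. Van Handel~\cite{vh} had proposed to study \(\|Z\|\) through the geometry of the process \(t^TZt.\) In this direction, Diaconu~\cite{diaconu} built admissible sequences for which
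\begin{equation}\label{square}
\sup_{x}\sum_{h\geq 0}2^h\dist(x,\mathcal{A}_h)^2
\end{equation}
is bounded by a multiple of the square of (\ref{lvhy}), and left open the passage from this series to the one in (\ref{mm}). For tensors with independent entries, Boedihardjo~\cite{boed} bounded the injective norm up to a polylogarithmic term. Dai and Wang~\cite{dw}, adapting a chaining scheme of Bednorz, Martynek and Meller~\cite{bmm}, then extended (\ref{lvhy}) to tensors, with constants depending on the order.

Thus one theory covers all degrees but only tori, while the other covers spheres but only bounded degrees. This paper treats spheres and all degrees at once. Let
\[f(z)=\sum_{\alpha\in\mathbb{Z}_{\geq 0}^d}b_\alpha g_\alpha z^\alpha \hspace{0.8cm} (b_\alpha\geq 0),\]
let \(\K\in\{\R,\CC\},\) and consider a process \((X_z)_{z\in T}\) of one of two kinds.
\begin{itemize}
\item[(A)] \(f\) is homogeneous of degree \(k\geq 1,\) \(T\) is the unit sphere of \(\K^d,\) and \(X_z=f(z).\)
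\item[(B)] \(\sum_\alpha b_\alpha^2|z^\alpha|^2<\infty\) for all \(z,\) \(T=\K^d,\) and \(X_z=f(z)e^{-\|z\|^2/2}.\)
\end{itemize}
Write \(X_z=\langle g,F(z)\rangle,\) so that \(\|F(z)-F(z')\|\) is the canonical distance of the process. Let \(T_+=T\cap[0,\infty)^d,\) and for \(r\in T_+\) let \(\mathcal{O}_r=\{z\in\K^d:|z_i|=r_i \text{ for all } i\},\) a torus if \(\K=\CC\) and a discrete cube if \(\K=\R.\) The relevant quantities are
\[W=\E[\sup_{z\in T}|X_z|], \hspace{0.6cm} D_\circ=\sup_{r\in T_+}D(F(\mathcal{O}_r)), \hspace{0.6cm} S_+=S(F(T_+)), \hspace{0.6cm} H=\sup_{r\in T_+}\Big(\sum_\alpha\|\nabla F_\alpha(r)\|^2\Big)^{1/2}.\]
Here \(\nabla\) is the gradient in \(\R^d\) in model (B), and \(k^{-1/2}\) times the gradient along the real sphere in model (A). By (\ref{fern}), \(D_\circ=\Theta(\sup_{r}\E[\sup_{z\in\mathcal{O}_r}|X_z|]).\)

\begin{theorem}\label{main}
In models (A) and (B), for every dimension, degree and variance pattern,
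\[W=\Theta(D_\circ+S_+) \hspace{0.3cm} \text{if } \K=\CC, \hspace{1.2cm} W=\Theta(D_\circ+S_++H) \hspace{0.3cm} \text{if } \K=\R.\]
\end{theorem}

Three comments place this result. First, \(S_+\) is at most a constant times the radius plus the square root of (\ref{square}). Hence a bound on (\ref{square}) always yields a bound on \(\gamma_2,\) at the price of \(D_\circ+H.\) For matrices this price is the largest row norm of \((b_{ij}),\) and (\ref{lvhy}) follows in a few lines (subsection~\ref{matrices}).

Second, the complex statement also holds for multilinear forms on products of spheres (subsection~\ref{reduction}). It therefore determines the expected complex injective norm of a Gaussian tensor with independent entries with constants free of the order. The formula in~\cite{dw}, the largest fibre norm plus the expected largest entry, cannot have this property. For the tensor of order \(n\) with all sides \(n\) and all variances \(1,\) that formula gives \(O(\sqrt{n\log n}),\) whereas the gradient term shows that the norm is at least of order \(n.\)

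Third, the upper bounds are bounds on \(\gamma_2,\) so they persist for independent centered subgaussian coefficients.

Theorem~\ref{main} is false on the sphere without homogeneity, already for \(d=2\) (section~\ref{fail}). The next result covers that case, and all other domains, by chaining over monomials rather than points. Let \(T\subset\CC^d\) be a Reinhardt set, i.e., a union of tori \(\mathcal{O}_r.\) Let \(X_z=\omega(z)f(z)=\langle g,F(z)\rangle,\) where \(\omega\geq 0\) depends only on \((|z_i|)_{i\leq d}\) and \(F(z)\in\ell_2\) for \(z\in T.\) For a set \(\Lambda\) of exponents put \(\tau_\Lambda(z)=(\sum_{\alpha\notin\Lambda}|F_\alpha(z)|^2)^{1/2},\) and let
\[\Gamma=\inf\sup_{z\in T}\sum_{h\geq 0}2^{h/2}\tau_{\Lambda_h}(z), \hspace{0.8cm} \Gamma_\infty=\inf\sup_{z\in T}\sup_{h\geq 0}2^{h/2}\tau_{\Lambda_h}(z),\]
the infima being over sequences with \(\Lambda_0=\emptyset\) and \(|\Lambda_h|\leq l_h.\)

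\begin{theorem}\label{reinhardt}
For every Reinhardt set \(T\subset\CC^d\) and every such process,
\[D_\circ+\Gamma=O(W), \hspace{1cm} W=O(D_\circ+\sqrt{d}\cdot\Gamma).\]
In this generality, the order \(\sqrt{d}\) is optimal. In the complex models (A) and (B), \(\Gamma\) can be replaced by \(\Gamma_\infty.\)
\end{theorem}

In particular, a Gaussian power series of finite variance at each point of a Reinhardt domain in \(\CC^d\) is almost surely bounded there if and only if \(D_\circ\) and \(\Gamma\) are finite.

The proof of Theorem~\ref{main} replaces each point, at each scale, by the minimizer of a penalized distance. This device and the recursive shrinking of balls come from van Handel's interpolation method and contraction principle~\cite{vh2}. Comparing two minimizers through their coordinatewise geometric mean, and then linearizing, is the scheme of~\cite{bmm,dw}. In~\cite{dw}, the error of linearization is controlled by a second pseudometric built from the fibres of the tensor. Three changes dispense with that pseudometric and with the dependence on the degree. The penalty is placed on the amplitude of a vector \(\lambda F(w),\) not on the norm of \(w.\) The singular values of the derivative are included in the penalty, so that the linear terms telescope. Lastly, all higher terms are bounded through \(S\) itself, by a Cauchy estimate modeled on Kalton's~\cite{kalton} for quasi-Banach spaces.

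Section~\ref{special} separates phases from moduli and proves the inequalities of Theorem~\ref{reinhardt}. Section~\ref{stages} states the stages of the construction behind Theorem~\ref{main} and assembles them, with their proofs deferred to section~\ref{proofs}. Section~\ref{fail} contains the counterexamples and an open question.

\section{A Special Case: Bounded Dimension}\label{special}

Let \(\sigma=\rad(F(T))\) and \(e_h(A)=\inf\{\epsilon:N(A,\epsilon)\leq l_h\}.\) It is standard that
\[D(A)=\Theta\Big(\rad(A)+\sum_{h\geq 0}2^{h/2}e_h(A)\Big), \hspace{0.6cm} S(A)=\Theta\Big(\rad(A)+\sup_{h\geq 0}2^{h/2}e_h(A)\Big).\]
Suppose sets \(\mathcal{A}_h,\) not necessarily inside \(A,\) satisfy \(|\mathcal{A}_h|\leq l_{h+h_0}.\) Shifting the index and moving each point to an almost nearest point of \(A\) gives
\begin{equation}\label{shift}
\gamma_2(A)=O\Big(2^{h_0/2}\Big(\rad(A)+\sup_{x\in A}\sum_{h\geq 0}2^{h/2}\dist(x,\mathcal{A}_h)\Big)\Big).
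\end{equation}
Products, squares and square roots of vectors are taken coordinatewise. For \(\theta\in\R^d,\) let \(R_\theta\) and \(U_\theta\) be the diagonal unitary maps with entries \(e^{i\theta_j}\) and \(e^{i\langle\alpha,\theta\rangle},\) so that \(F(R_\theta z)=U_\theta F(z).\)

\subsection{Separating the Phases}

\begin{proposition}\label{phases}
In the setting of either theorem, \(W=O(D_\circ+\gamma_2(F(T_+))).\) If \(\K=\CC,\) then also \(\Gamma=O(D_\circ+\gamma_2(F(T_+))).\)
\end{proposition}

\begin{proof}
Assume the right-hand side is finite. For \(x=F(r),\) \(r\in T_+,\) write \(e_h(x)=e_h(F(\mathcal{O}_r)).\) The maps \(U_\theta\) are isometries, so \(|e_h(x)-e_h(x')|\leq\|x-x'\|.\) Take an almost optimal admissible sequence \((\mathcal{A}_h)\) for \(F(T_+),\) and let \(\pi_hx\) be a point of \(\mathcal{A}_h\) nearest to \(x.\)

Cover the orbit of each \(y\in\mathcal{A}_h\) by \(l_h\) balls of radius \(2e_h(y).\) There are at most \(l_h^2=l_{h+1}\) centers, and every point in the orbit of \(x\) is within
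\[\|x-\pi_hx\|+2e_h(\pi_hx)\leq 3\|x-\pi_hx\|+2e_h(x)\]
of one of them. Since \(\sigma\leq D_\circ\) and \(\sum_h2^{h/2}e_h(x)=O(D_\circ),\) the first claim follows from (\ref{shift}) and (\ref{mm}).

The second claim uses an averaging argument of Ismagilov~\cite{ismagilov}. Let \(\epsilon>e_h(y),\) and let \(\Pi\) be the orthogonal projection onto the span of the centers of \(l_h\) balls of radius \(\epsilon\) covering the orbit of \(y.\) Averaging \(\|(I-\Pi)U_\theta y\|^2\leq\epsilon^2\) over \(\theta\) gives \(\sum_\alpha y_\alpha^2(1-\Pi_{\alpha\alpha})\leq\epsilon^2.\) As \(0\leq\Pi_{\alpha\alpha}\leq 1\) and \(\sum_\alpha\Pi_{\alpha\alpha}\leq l_h,\) the part of \(y\) outside its \(l_h\) largest coordinates has norm at most \(e_h(y).\) Let \(\Lambda_{h+1}\) collect these coordinates for all \(y\in\mathcal{A}_h.\) Then \(|\Lambda_{h+1}|\leq l_{h+1},\) and \(\tau_{\Lambda_{h+1}}\leq 2\|x-\pi_hx\|+e_h(x)\) on \(\mathcal{O}_r.\) Summing over \(h\) completes the proof.
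\end{proof}

\subsection{Small Sets of Monomials}

\begin{lemma}\label{cells}
Let \(|\Lambda|=n\geq 1\) and \(0<\epsilon\leq 1.\) The vectors \((F_\alpha(r))_{\alpha\in\Lambda},\) \(r\in T_+,\) can be covered by \((3n^{3/2}/\epsilon)^{d+1}\) balls of radius \(\epsilon\sigma.\)
\end{lemma}

\begin{proof}
Discard the exponents with \(b_\alpha=0.\) By taking closures, it suffices to cover the vectors \((\lambda b_\alpha r^\alpha)_{\alpha\in\Lambda}\) of norm at most \(\sigma\) with \(\lambda,r_1,\dots,r_d>0.\) Each condition
\[\lambda b_\alpha r^\alpha\geq j\epsilon\sigma/\sqrt{n} \hspace{0.8cm} (\alpha\in\Lambda,\ 1\leq j\leq\lceil\sqrt{n}/\epsilon\rceil)\]
defines a half-space in the variables \((\log\lambda,\log r)\in\R^{d+1}.\) There are \(m\leq 2n^{3/2}/\epsilon\) conditions, and \(m\) half-spaces in \(\R^{d+1}\) produce at most \((m+1)^{d+1}\) membership patterns. Two vectors with the same pattern differ by at most \(\epsilon\sigma/\sqrt{n}\) in each coordinate.
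\end{proof}

\begin{proof}[Proof of Theorem~\ref{reinhardt}]
The first inequality follows from Proposition~\ref{phases}, (\ref{mm}) and (\ref{fern}). For the second, note that \(\sigma\leq\Gamma_\infty\leq\Gamma\) and apply Lemma~\ref{cells} to \(\Lambda_h\) with \(\epsilon=2^{-h}.\) This yields sets \(\mathcal{A}_h\) with
\[|\mathcal{A}_h|\leq l_h^{5(d+1)}\leq l_{h+h_0}, \hspace{0.5cm} 2^{h_0}=O(d), \hspace{0.5cm} \dist(F(r),\mathcal{A}_h)\leq\tau_{\Lambda_h}(r)+2^{-h}\sigma.\]
Thus \(\gamma_2(F(T_+))=O(\sqrt{d}\cdot\Gamma)\) by (\ref{shift}), and Proposition~\ref{phases} applies. The same sets give \(S_+=O(\sqrt{d}\cdot\Gamma_\infty),\) so the claim about \(\Gamma_\infty\) follows from Theorem~\ref{main}, whose proof does not use it. The optimality of \(\sqrt{d}\) is shown in section~\ref{fail}.
\end{proof}

\section{Chaining the Moduli}\label{stages}

By Proposition~\ref{phases}, the main task is to bound \(\gamma_2(F(T_+))\) without reference to \(d\) or \(k.\)

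\subsection*{Passing to the Gaussian Weight}

\begin{assumption}\label{ass}
The process is of type (B), and \(\{\alpha:b_\alpha>0\}\) is finite and nonempty.
\end{assumption}

Subsection~\ref{reduction} shows that this loses no generality. Its advantage is that the degree disappears: the process varies at Euclidean distances of order one. From now on
\[F(z)=e^{-\|z\|^2/2}P(z), \hspace{0.6cm} P(z)=(b_\alpha z^\alpha)_\alpha \hspace{0.8cm} (z\in\CC^d),\]
also when \(\K=\R.\) The independence of the coefficients enters through the identity
\begin{equation}\label{gm}
\sqrt{F(w)F(w')}=e^{-\|w-w'\|^2/4}F(\sqrt{ww'}) \hspace{0.8cm} (w,w'\in T_+),
\end{equation}
which holds because \(\|w\|^2+\|w'\|^2-2\|\sqrt{ww'}\|^2=\|w-w'\|^2.\)

\subsection*{Local Expansions}

For \(w\in\CC^d,\) with conjugate transpose \(w^*,\) define the entire map
\begin{equation}\label{chart}
G_w(u)=e^{-\|w\|^2/2-w^*u}P(w+u)=e^{\|u\|^2/2-i\im(w^*u)}F(w+u),
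\end{equation}
and expand it into homogeneous terms:
\[G_w(u)=\sum_{j\geq 0}G_{w,j}(u)=F(w)+L_wu+\sum_{j\geq 2}G_{w,j}(u).\]
Here \(L_w=e^{-\|w\|^2/2}(P'(w)-P(w)w^*).\) For real \(w,\) this is the Jacobian matrix of \(F\) on \(\R^d.\) Moreover,
\begin{equation}\label{cov}
L_{R_\theta w}=U_\theta L_wR_\theta^{-1},
\end{equation}
so the Hilbert--Schmidt norm satisfies \(\|L_w\|_{\HS}\leq H\) on all of \(\CC^d.\) Let \(s_1(w)\geq s_2(w)\geq\dots\) be the singular values of \(L_w,\) padded with zeros, and put
\[q_h(w)=\sum_{j>2^h}s_j(w)^2 \hspace{0.8cm} (h\geq -1).\]
The next two results control the linear term and the higher ones, respectively.

\begin{proposition}\label{linear}
There is a universal \(C_1\geq 1\) such that for all \(w,u\in\CC^d,\)
\begin{equation}\label{lip}
\|e^{-i\im(w^*u)}L_{w+u}-L_w\|_{\HS}\leq C_1(H+\sigma)\|u\|,
\end{equation}
and for all \(w,w'\in T_+\) and \(h\geq -1,\)
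\begin{equation}\label{semi}
q_h(\sqrt{ww'})\geq\frac{q_h(w)+q_h(w')}{2}-\frac{C_1}{2}(H+\sigma)^2\|w-w'\|^2.
\end{equation}
\end{proposition}

\begin{proposition}\label{taylor}
For \(w\in T_+\) and \(j\geq 1,\) the set \(B_{w,j}=\{G_{w,j}(u):u\in\CC^d,\|u\|\leq 1\}\) satisfies \(S(B_{w,j})=O(\sqrt{j}\,(S_++H)).\)
\end{proposition}

\subsection*{Penalized Approximations}

Rescale the coefficients so that \(S_++H=1.\) Then \(H+\sigma\leq 1\) and \(0\leq q_h\leq 1.\) With \(a=1/(4C_1),\) assign to a pair \((\lambda,w)\in[0,\infty)\times T_+\) the cost
\[c_h(\lambda,w)=\lambda e^{-aq_h(w)}\in[e^{-a}\lambda,\lambda].\]
Let \(t_h=\kappa 2^{h/2},\) where the universal constant \(\kappa>0\) is fixed in subsection~\ref{refineproof}. For \(x\in F(T_+)\) and \(h\geq -1,\) put
\begin{equation}\label{J}
J_h(x)=\min_{\lambda\geq 0,\ w\in T_+}\big(c_h(\lambda,w)+t_h\|x-\lambda F(w)\|\big).
\end{equation}
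The minimum is attained: \(\lambda\) may be kept bounded, and since \(F(w)\to 0\) as \(\|w\|\to\infty,\) letting \(w\) escape does no better than \(\lambda=0.\) Both \(c_h\) and \(t_h\) are nondecreasing in \(h,\) and \(0\leq J_h\leq 1.\) Hence
\begin{equation}\label{budget}
\delta_h(x):=J_h(x)-J_{h-1}(x)\geq 0, \hspace{0.8cm} \sum_{h\geq 0}\delta_h(x)\leq 1.
\end{equation}
The central step says that the radius of a ball can be halved at scale \(h,\) up to an error that is linear in \(\delta_h.\) This linearity is what controls the series in (\ref{mm}) and not only (\ref{square}).

\begin{proposition}\label{refine}
There are universal \(\kappa,C>0\) with the following property. Let \(h\geq 0\) and \(\rho,\delta>0.\) Suppose \(A\subset F(T_+)\) lies in a ball of radius \(\rho,\) and \(\delta_h\leq\delta\) on \(A.\) Then \(A\) can be covered by at most \(2^{C2^h}\) balls of radius \(\rho/2+C\delta 2^{-h/2}.\)
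\end{proposition}

\subsection*{The Gradient Term}

\begin{proposition}\label{gradient}
If \(\K=\R,\) then \(H=O(W).\) If \(\K=\CC,\) then \(H=O(D_\circ).\)
\end{proposition}

\subsection*{An Admissible Sequence}

Keep the normalization \(S_++H=1,\) and define families of balls recursively. Let \(\mathcal{B}_0\) consist of the unit ball, which contains \(F(T_+).\) For each \(B\in\mathcal{B}_h\) and each \(\delta\in\{1,\frac12,\dots,2^{-h}\},\) apply Proposition~\ref{refine} to
\[\{x\in B\cap F(T_+):\delta_h(x)\leq\delta\},\]
and put the resulting balls in \(\mathcal{B}_{h+1}.\) Let \(\mathcal{A}_h\) be the set of centers of the balls in \(\mathcal{B}_h.\)

\begin{theorem}\label{moduli}
There is a universal \(h_0\) such that \(|\mathcal{A}_h|\leq l_{h+h_0}\) for all \(h,\) and
\[\sup_{x\in F(T_+)}\sum_{h\geq 0}2^{h/2}\dist(x,\mathcal{A}_h)=O(1).\]
Consequently, \(\gamma_2(F(T_+))=O(S_++H)\) under Assumption~\ref{ass}.
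\end{theorem}

\begin{proof}
The recursion \(|\mathcal{B}_{h+1}|\leq(h+1)2^{C2^h}|\mathcal{B}_h|\) gives \(\log|\mathcal{B}_h|=O(2^h).\) Fix \(x,\) and at step \(h\) use the least allowed \(\delta\geq\delta_h(x),\) so that \(\delta\leq 2\delta_h(x)+2^{-h}.\) This produces balls in \(\mathcal{B}_h\) containing \(x\) whose radii satisfy \(\rho_0=1\) and
\[2^{(h+1)/2}\rho_{h+1}\leq 2^{-1/2}\cdot 2^{h/2}\rho_h+\sqrt{2}\,C(2\delta_h(x)+2^{-h}).\]
By (\ref{budget}), \(\sum_h2^{h/2}\rho_h=O(1).\) The last claim follows from (\ref{shift}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{phases} and Theorem~\ref{moduli} give \(W=O(D_\circ+S_++H).\) Conversely, \(D_\circ=O(W)\) by (\ref{fern}), and \(S_+=O(W)\) by Sudakov's inequality. Proposition~\ref{gradient} supplies the remaining lower bound when \(\K=\R,\) and absorbs \(H\) into \(D_\circ\) when \(\K=\CC.\)
\end{proof}

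\section{Proofs}\label{proofs}

\subsection{A Lemma on Sudakov's Functional}

\begin{lemma}\label{quasi}
For nonempty bounded sets \(A,A_1,A_2,\dots\) with \(\sum_jS(A_j)^{2/3}<\infty,\)
\[S\Big(\sum_jA_j\Big)^{2/3}\leq\sum_jS(A_j)^{2/3}, \hspace{0.8cm} S(\{\zeta x:|\zeta|\leq 1,x\in A\})=O(S(A)).\]
\end{lemma}

\begin{proof}
Put \(a_j=S(A_j)\) and \(m=\sum_ja_j^{2/3},\) discarding the sets with \(a_j=0.\) Cover \(A_j\) by balls of radius \(\epsilon_j=\epsilon a_j^{2/3}/m.\) For all but finitely many \(j,\) one ball centered at the origin suffices. Adding the centers gives \(\log N(\sum_jA_j,\epsilon)\leq\sum_ja_j^2/\epsilon_j^2=m^3/\epsilon^2,\) and the radius is at most \(\sum_ja_j\leq m^{3/2}.\)

For the second claim, only \(\epsilon<\rad(A)\) matters. Combine a net of \(A\) with an \((\epsilon/\rad(A))\)-net of the unit disc, the logarithm of whose size is \(O(\rad(A)^2/\epsilon^2).\)
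\end{proof}

\subsection{Passing to the Gaussian Weight}\label{reduction}

Consider model (B) with infinitely many terms. The bounds \(D_\circ,S_+=O(W)\) need no finiteness. Truncating the series increases none of \(W,D_\circ,S_+,H,\) while \(W\) and \(H\) are the suprema of their truncated values. So the other inequalities pass from polynomials to series.

Next let \(f\) be homogeneous of degree \(k.\) Put \(\phi(s)=s^ke^{-s^2/2}\) and \(\phi_*=\max\phi=\phi(\sqrt{k}).\) In model (B), \(F(sx)=\phi(s)P(x)\) for \(s\geq 0\) and unit vectors \(x.\) Passing from (A) to (B) therefore multiplies \(W,D_\circ,\sigma\) by \(\phi_*,\) and multiplies \(S_+\) by \(\Theta(\phi_*)\) in view of Lemma~\ref{quasi}. The gradient of \(F_\alpha\) at \(sx\) has radial part \(\phi'(s)P_\alpha(x),\) and its tangential part is \(\phi(s)/s\) times the gradient of \(P_\alpha\) along the sphere. Now
\[\sup_{s>0}\frac{\phi(s)}{s}=\Big(\frac{k-1}{e}\Big)^{(k-1)/2}=\Theta\Big(\frac{\phi_*}{\sqrt{k}}\Big), \hspace{0.8cm} \sup_{s>0}|\phi'(s)|\leq\sqrt{e}\,\phi_*,\]
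the latter by Cauchy's estimate applied to (\ref{chart}) for the monomial \(z^k.\) Hence \(H+\sigma\) is also multiplied by \(\Theta(\phi_*),\) and (A) follows from (B).

The same reasoning applies to a \(k\)-linear form with \(\K=\CC.\) In model (B), its vectors \(F(z)\) are exactly the multiples, by factors in \([0,e^{-k/2}],\) of the vectors \(P(x)\) with \(x\) in the product of the \(k\) unit spheres. So \(W=\Theta(D_\circ+S_+)\) holds on that product as well.

\subsection{The Linear Term}

This subsection proves Proposition~\ref{linear}.

\begin{proof}
Differentiating (\ref{chart}) gives \(G_w'(u)=e^{\|u\|^2/2-i\im(w^*u)}(L_{w+u}+F(w+u)u^*),\) that is,
\begin{equation}\label{Phi}
\Phi(u):=e^{-i\im(w^*u)}L_{w+u}=e^{-\|u\|^2/2}\big(G_w'(u)-G_w(u)u^*\big).
\end{equation}
On \(\|u\|\leq 2,\) the holomorphic maps \(G_w\) and \(G'_w\) satisfy \(\|G_w\|\leq e^2\sigma\) and \(\|G_w'\|_{\HS}\leq e^2(H+2\sigma).\) By Cauchy's estimate on complex lines, their first two derivatives in any unit direction are \(O(H+\sigma)\) on \(\|u\|\leq 1.\) By (\ref{Phi}), the same holds for \(\Phi,\) viewed as a map from \(\R^{2d}\) to matrices with the Hilbert--Schmidt norm. This gives (\ref{lip}) for \(\|u\|\leq 1.\) For \(\|u\|>1,\) the left-hand side of (\ref{lip}) is at most \(2H.\)

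For an orthogonal projection \(Q\) of \(\CC^d,\) one has \(\|L_{w+u}Q\|_{\HS}^2=\|\Phi(u)Q\|_{\HS}^2.\) So the second derivatives of \(w\mapsto\|L_wQ\|^2_{\HS}\) in unit directions are \(O((H+\sigma)^2).\) Since \(q_h\) is the minimum of these functions over the \(Q\) whose kernel has dimension at most \(2^h,\) the function
\[\psi(w)=q_h(w)-C_1(H+\sigma)^2\|w\|^2\]
is concave for a large universal \(C_1.\) By (\ref{cov}), it is even in each coordinate, and hence nonincreasing in each coordinate on \(T_+.\) As \(\sqrt{ww'}\leq(w+w')/2,\)
\[\psi(\sqrt{ww'})\geq\psi\Big(\frac{w+w'}{2}\Big)\geq\frac{\psi(w)+\psi(w')}{2}.\]
This is (\ref{semi}), by the identity following (\ref{gm}).
\end{proof}

\subsection{The Higher Terms}

This subsection proves Proposition~\ref{taylor}. Cauchy's integral formula cannot be applied directly, since \(S\) is not a norm.

\begin{proof}
Let \(M=S_++H\) and \(\mathcal{G}=\{\zeta G_w(u):|\zeta|\leq 1,u\in\CC^d,\|u\|\leq 1\}.\) The first step is
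\begin{equation}\label{localS}
S(\mathcal{G})=O(M).
\end{equation}
Write \(w+u=R_\theta r\) with \(r\in T_+\) and \(|\theta_j|\leq\pi.\) Then \(\|r-w\|\leq 1.\) The distance from \(r_je^{i\theta_j}\) to \([0,\infty)\) is at least \(r_j|\theta_j|/\pi\) and at most \(|u_j|,\) so \(\|r\theta\|\leq\pi.\)

Fix \(\epsilon>0.\) Among the \(r\in T_+\) with \(\|r-w\|\leq 1,\) select at most \(N(F(T_+),\epsilon)\) points \(r'\) such that each corresponding \(F(r)\) is within \(2\epsilon\) of some \(F(r').\) Then \(F(w+u)\) is within \(2\epsilon\) of \(U_\theta F(r'),\) and \(\|r'\theta\|\leq\|r\theta\|+\pi\|r-r'\|\leq 3\pi.\) Up to a scalar of modulus one, \(U_\theta F(r')\) equals
\[v(\theta)=\big(F_\alpha(r')e^{i\langle\alpha-r'^2,\theta\rangle}\big)_\alpha.\]
Since \((L_{r'}(r'\theta))_\alpha=F_\alpha(r')\langle\alpha-r'^2,\theta\rangle,\)
\[\|v(\theta)-v(\theta')\|\leq\|L_{r'}(r'\theta)-L_{r'}(r'\theta')\|.\]
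The image under \(L_{r'}\) of the real ball of radius \(3\pi\) has \(W(\cdot)\leq 3\pi H.\) By Sudakov's inequality, the vectors \(v(\theta)\) with \(\|r'\theta\|\leq 3\pi\) are thus covered by \(e^{O(H^2/\epsilon^2)}\) balls of radius \(2\epsilon.\) By (\ref{chart}), the elements of \(\mathcal{G}\) are multiples of the vectors \(F(w+u)\) by scalars of modulus at most \(\sqrt{e}.\) Discretizing the scalar as in Lemma~\ref{quasi} proves (\ref{localS}).

Now let \(\beta=\sup_{j\geq 1}S(B_{w,j})/\sqrt{j}.\) This is finite, because the sets \(B_{w,j}\) lie in one ball of a finite-dimensional space. Fix \(j\geq 1,\) and put \(n=3j\) and \(\zeta=e^{2\pi i/n}.\) Averaging over the \(n\)-th roots of unity retains the degrees \(j,4j,7j,\dots,\) whence
\[G_{w,j}(u)=\frac{e}{n}\sum_{1\leq l\leq n}\zeta^{-lj}G_w(e^{-1/j}\zeta^lu)-\sum_{m\geq 1}e^{-3m}G_{w,(1+3m)j}(u).\]
Lemma~\ref{quasi} gives
\[S(B_{w,j})^{2/3}\leq(3j)^{1/3}(eS(\mathcal{G}))^{2/3}+j^{1/3}\beta^{2/3}\sum_{m\geq 1}e^{-2m}(1+3m)^{1/3}.\]
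The last sum is less than \(1/2.\) Dividing by \(j^{1/3}\) and taking the supremum over \(j\) yields \(\beta=O(S(\mathcal{G}))=O(M).\)
\end{proof}

\subsection{Halving a Ball}\label{refineproof}

This subsection proves Proposition~\ref{refine}. No implicit constant below depends on \(\kappa.\)

\begin{proof}
For each \(x\in A,\) choose a minimizer \((\lambda,w)\) in (\ref{J}) and put \(y=\lambda F(w).\) Using it as a competitor for \(J_{h-1}(x)\) gives
\[\delta\geq\big(c_h(\lambda,w)-c_{h-1}(\lambda,w)\big)+(t_h-t_{h-1})\|x-y\|.\]
Here \(t_h-t_{h-1}\geq t_h/4\) and \(c_h-c_{h-1}\geq ae^{-a}\lambda(q_{h-1}-q_h)\geq ae^{-a}\lambda 2^{h-1}s_{2^h}(w)^2.\) Therefore
\begin{equation}\label{two}
\|x-y\|\leq\frac{4\delta}{t_h}, \hspace{1cm} \lambda s_{2^h}(w)^2=O(\delta 2^{-h}).
\end{equation}

\(1.\) \emph{Two minimizers are close unless their amplitudes are small.} Let \(\eta=2t_h\rho+8\delta.\) Take \(x,x'\in A,\) with minimizers of costs \(c\geq c'\) and vectors \(y,y'.\) By (\ref{two}), \(t_h\|y-y'\|\leq\eta.\) By (\ref{gm}), the vector \(\sqrt{yy'}\) is represented by the pair
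\[\big(\sqrt{\lambda\lambda'}\,e^{-\|w-w'\|^2/4},\ \sqrt{ww'}\big).\]
By (\ref{semi}) and the choice of \(a,\) this pair costs at most \(\sqrt{cc'}\,e^{-\|w-w'\|^2/8}.\) Each coordinate of \(\sqrt{yy'}\) lies between those of \(y\) and \(y',\) so \(\|y-\sqrt{yy'}\|\leq\|y-y'\|.\) The minimality of \((\lambda,w)\) now gives \(c\leq ce^{-\|w-w'\|^2/8}+\eta.\) Hence, for a universal \(C_2,\)
\begin{equation}\label{close}
\max(\lambda,\lambda')\cdot\min(1,\|w-w'\|^2)\leq C_2\eta.
\end{equation}

\(2.\) \emph{The vectors \(y\) lie near a few affine subspaces.} The claim is that there are a universal \(C_3,\) a set \(\mathcal{N}\) and a real subspace \(V\) such that
\begin{equation}\label{affine}
|\mathcal{N}|\leq e^{2^h}, \hspace{0.5cm} \dim V\leq 2^h+1, \hspace{0.5cm} \dist(y,\mathcal{N}+V)\leq C_3\eta 2^{-h/2} \hspace{0.5cm} (x\in A).
\end{equation}
Among the chosen minimizers, select \((\lambda_0,w_0)\) such that all of them have \(\lambda\leq 2\lambda_0.\)

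If \(\lambda_0\leq 4C_2\eta,\) then all \(y\) lie in \([0,8C_2\eta]\cdot F(T_+).\) This set has \(S(\cdot)=O(\eta)\) by Lemma~\ref{quasi}, so (\ref{affine}) holds with \(V=\{0\}.\)

Otherwise \(\Delta:=\sqrt{C_2\eta/\lambda_0}<1/2,\) and (\ref{close}) shows that \(u=w-w_0\) has norm at most \(\Delta.\) Let \(\Pi\) project \(\R^d\) onto the span of the first \(\min(2^h,d)\) right singular vectors of \(L_{w_0}.\) With \(\mu=\lambda e^{-\|u\|^2/2}\in[0,2\lambda_0],\) identity (\ref{chart}) gives
\[y=\mu\big(F(w_0)+L_{w_0}\Pi u\big)+\mu L_{w_0}(I-\Pi)u+\mu\sum_{j\geq 2}G_{w_0,j}(u).\]
The first term lies in a fixed subspace \(V\) of dimension at most \(2^h+1.\) By (\ref{two}), the second has norm at most
\[2\lambda_0\Delta s_{2^h}(w_0)=O(\sqrt{\eta\delta}\,2^{-h/2})=O(\eta 2^{-h/2}).\]
By homogeneity of \(G_{w_0,j},\) the third lies in \(\sum_{j\geq 2}2\lambda_0\Delta^jB_{w_0,j}.\) By Lemma~\ref{quasi} and Proposition~\ref{taylor}, this set has \(S(\cdot)=O(\lambda_0\Delta^2)=O(\eta).\) It is thus covered by \(e^{2^h}\) balls of radius \(O(\eta 2^{-h/2}),\) and (\ref{affine}) follows.

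\(3.\) \emph{The cover.} Fix \(\kappa=1/(8C_3).\) By (\ref{two}) and (\ref{affine}), each \(x\in A\) is within
\[\frac{4\delta}{t_h}+C_3\eta 2^{-h/2}=\frac{\rho}{4}+40C_3\delta 2^{-h/2}\]
of its orthogonal projection onto one of the affine subspaces forming \(\mathcal{N}+V.\) The projection of \(A\) onto such a subspace lies in a ball of radius \(\rho,\) which is covered by \(9^{2^h+1}\) balls of radius \(\rho/4.\) In total there are at most \(e^{2^h}9^{2^h+1}\) centers, as required.
\end{proof}

\subsection{The Gradient Term}

This subsection proves Proposition~\ref{gradient} by moving a point in a direction correlated with \(g.\)

\begin{proof}
Both claims are clear if \(H\leq\sigma,\) so assume \(H>\sigma.\) Since \(L_w\to 0\) at infinity, some \(w\in T_+\) has \(\|L_w\|_{\HS}=H.\) Put \(u=L_w^Tg/H,\) so that \(\E[\|u\|^2]=1.\)

If \(\K=\R,\) Gaussian integration by parts and (\ref{lip}) give, for \(\epsilon>0,\)
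\[W\geq\E[\langle g,F(w+\epsilon u)\rangle]=\frac{\epsilon}{H}\E[\tr(L_{w+\epsilon u}L_w^T)]\geq\epsilon H-2C_1\epsilon^2H.\]
It suffices to take \(\epsilon=1/(4C_1).\)

If \(\K=\CC,\) the motion must stay on one torus, so the small coordinates of \(w\) are first enlarged. Let \(0<\epsilon<1\) and
\[p_j=\sqrt{\E[u_j^2]}, \hspace{0.6cm} r=w+\epsilon p, \hspace{0.6cm} \theta_j=\epsilon^2u_j/r_j.\]
If \(r_j=0,\) the \(j\)-th column of \(L_w\) vanishes, and \(\theta_j\) is set to \(0.\) Then \(\|p\|=1,\) \(r\theta=\epsilon^2u\) and \(\E[\theta_j^2]\leq\epsilon^2.\) With \(V_\theta=e^{-i\langle r^2,\theta\rangle}U_\theta,\) consider
\[Y=\im\langle g,V_\theta F(r)\rangle=\sum_\alpha g_\alpha F_\alpha(r)\sin\langle\alpha-r^2,\theta\rangle.\]
Since \(|Y|\leq\sup_{z\in\mathcal{O}_r}|X_z|,\) Dudley's inequality gives \(\E[Y]=O(D_\circ).\) On the other hand, \((L_r)_{\alpha j}=F_\alpha(r)(\alpha_j-r_j^2)/r_j\) when \(r_j>0,\) so integration by parts yields
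\begin{equation}\label{ibp}
\E[Y]=\frac{\epsilon^2}{H}\E[\re\tr(V_\theta L_rL_w^T)].
\end{equation}
Apply (\ref{lip}) at \(r\) with the increment \(R_\theta r-r,\) whose norm is at most \(\epsilon^2\|u\|.\) The phase in (\ref{lip}) is \(\sum_jr_j^2\sin\the_{}\!\theta_j\), which differs from \(\langle r^2,\theta\rangle\) by at most \(\|r\theta\|^2=\epsilon^4\|u\|^2.\) Together with (\ref{cov}), this gives
\[\|V_\theta L_r-L_rR_\theta\|_{\HS}=O\big(H(\epsilon^2\|u\|+\epsilon^4\|u\|^2)\big).\]
Moreover, \(\E[\|L_r(R_\theta-I)\|_{\HS}^2]\leq\epsilon^2H^2,\) and \(\|L_r-L_w\|_{\HS}=O(\epsilon H)\) by (\ref{lip}). Hence \(\E[\|V_\theta L_r-L_w\|_{\HS}]=O(\epsilon H),\) and (\ref{ibp}) gives \(\E[Y]\geq\epsilon^2H(1-O(\epsilon)).\) A small universal \(\epsilon\) completes the proof.
\end{proof}

\subsection{Symmetric Matrices}\label{matrices}

This subsection derives the known estimate (\ref{lvhy}) from Theorem~\ref{main}. Take \(f(z)=z^TZz\) on the real sphere, so that \(W=\E[\|Z\|].\) Put
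\[b=\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}, \hspace{0.6cm} v_i(z)=\sum_jb_{ij}^2z_j^2, \hspace{0.6cm} \|u\|_*=\max_j\Big(\sum_ib_{ij}^2u_i^2\Big)^{1/2}.\]
Then \(\sum_iv_i(z)\leq b^2\) and \(\sigma=O(b).\) The identity \(x_ix_j-y_iy_j=x_j(x_i-y_i)+y_i(x_j-y_j)\) gives
\[\|F(x)-F(y)\|^2\leq 4\sum_i(v_i(x)+v_i(y))(x_i-y_i)^2\leq 8\|x-y\|_*^2.\]
On a cube \(\mathcal{O}_r,\) the weights \(v_i\) are constant. The first inequality, the Sudakov--Fernique comparison and (\ref{fern}) then give \(D_\circ=O(b+\sup_r\sum_ir_i\sqrt{v_i(r)})=O(b).\) Also \(H^2\leq 2\sup_r\E[\|Zr\|^2]\leq 2b^2.\)

The dual Sudakov inequality~\cite{talagrand} states that the Euclidean unit ball is covered by \(e^{O(\E[\|g\|_*]^2/\epsilon^2)}\) balls of radius \(\epsilon\) for any seminorm \(\|\cdot\|_*.\) Thus \(S_+=O(b+\E[\|g\|_*]).\) Finally, \(b=O(\E[\|g\|_*])\) and \(\E[\|g\|_*]=\Theta(\E[\max_i\|Ze_i\|])\) by Theorem 2.1 of~\cite{vh}, which proves the upper bound in (\ref{lvhy}). The bound on (\ref{square}) in~\cite{diaconu} can be used instead of the dual Sudakov inequality.

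\section{Failures and Potential Extensions}\label{subsect5}\label{fail}

Throughout this section \(\K=\CC.\) Neither term in Theorem~\ref{main} can be dropped. The polynomials \(\sum_{j\leq d}g_jz_j^2\) and \(\sum_{j\leq d}j^{-1/2}g_jz_j\) both have \(W=\Theta(\sqrt{\log(d+1)}).\) The first has \(D_\circ=O(1),\) while the second has \(S_+=O(1)\) by the usual entropy bound for ellipsoids.

Homogeneity cannot be dropped either. Parametrize the nonnegative part of the sphere of \(\CC^2\) by \(p=r_1^2.\) For rational \(q\in(0,1),\) normalize the monomial \(z_1^{nq}z_2^{n(1-q)}\) to have maximum modulus \(1.\) The maximum is attained at \(p=q,\) and outside any neighborhood of \(q\) the monomial tends to \(0\) uniformly as \(n\to\infty.\)

Take a tree of depth \(m\) in which each vertex of level \(h-1\) has \(l_h\) children, and fix \(\epsilon>0.\) Going down the tree, give each vertex \(v\) other than the root two intervals \(I'_v\subset I_v\) and a normalized monomial of a new degree, with modulus at least \(1-\epsilon\) on \(I_v'\) and at most \(\epsilon\) outside \(I_v.\) Choose the intervals \(I_v\) of siblings to be disjoint subsets of the interval \(I'\) of their parent. Multiply the monomials of level \(h\) by \(2^{-h/2}.\)

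As \(\epsilon\to 0,\) each \(F(r)\) is, up to a uniformly vanishing error, supported on one path and at most \(2^{-h/2}\) at level \(h.\) Such vectors have bounded \(\ell_1\) norm, so \(D_\circ=O(1).\) Truncating them at level \(h\) and rounding the entries to multiples of \(4^{-h}\) gives \(e^{O(2^h)}\) centers and an error \(O(2^{-h/2}),\) so \(S_+=O(1).\) However, choosing at each level the child with the largest coefficient gains a constant in expectation. Thus \(W\) is at least of order \(m.\)

Next consider the factor \(\sqrt{d}\) in Theorem~\ref{reinhardt}. Let \(d=2j+1,\) \(n=4^j,\) and
\[f(z)=\sum_{1\leq t\leq n}g_tz^{\alpha(t)}, \hspace{0.6cm} \alpha(t)=(1,t,t^2,\dots,t^{2j}).\]
For a set \(I\subset\{1,\dots,n\}\) with \(j\) elements and \(\lambda>0,\) define \(r_I\) by the polynomial identity
\[\langle\alpha(t),\log r_I\rangle=-\lambda\prod_{s\in I}(t-s)^2.\]
Then \(r_I^{\alpha(t)}\) equals \(1\) for \(t\in I\) and is at most \(e^{-\lambda}\) otherwise. Let \(T\) be the union of the tori \(\mathcal{O}_{r_I},\) with \(\omega=1\) and \(\lambda\) large. Then \(D_\circ=O(j).\) Letting \(\Lambda_h\) contain all \(n\) exponents once \(l_h\geq n\) gives \(\Gamma=O(\sqrt{j\log n})=O(j).\) But \(W\) is at least of the order of \(\E[\max_I\sum_{t\in I}g_t]=\Theta(j^{3/2}).\)

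This last example uses the freedom to choose \(T,\) and it is not known whether a similar one exists on the sphere. If none does, then \(W=\Theta(D_\circ+\Gamma_\infty)\) in the complex model (A), and the second term becomes a count of monomials, as it is for matrices. By Theorem~\ref{main}, this question is equivalent to the single covering estimate \(S_+=O(D_\circ+\Gamma_\infty),\) which remains open.

\end{document}
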